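# Overlapping Time Windows and the Limits of Linear Relaxations and Forward Branch-and-Bound in Dual Constrained Single Machine Sequencing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider minimizing total weighted completion time on one machine with release dates and deadlines, when the time data are integers and at most $\omega$ time windows overlap. The convex hull of the feasible schedules has a formulation with $O(n^4\,2^\omega\min\{2^\omega,p_{\max}\})$ inequalities. We show that this exponential dependence is best possible. For every $\alpha\in(0,1]$ and $\varepsilon>0$, and infinitely many $\omega$, we construct instances with polynomially many jobs and all dates at most $2^{\alpha\omega}$, on which a linear relaxation that is exact for all nonnegative weights needs $2^{(1+\alpha-\varepsilon)\omega}$ inequalities. The optimal base is thus 4, although only $O(n2^\omega)$ sets of jobs can begin a feasible sequence. The same bound holds for the product of tree size and relaxation size in a class of forward branch-and-bound schemes. These may use weight-independent linear relaxations, Lagrangian relaxation of the deadlines, exact feasibility tests, and elimination by recursion of unlimited depth. No complexity hypothesis is used.**

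***Note to Practitioners*—A search over partial sequences can be improved by stronger bounds or by a more thorough comparison of partial sequences. For the schemes studied here, combining the two gives essentially no better worst-case growth than dynamic programming, even when the jobs have almost equal lengths. The instances are artificial and concern exact optimality. They say nothing about typical instances or approximate solutions.**

***Index Terms*—Branch and bound, dynamic programming, extended formulation, time windows, weighted completion time (WCT).**

## I. Introduction

WIDE time windows separate the two exact methods compared by Pan and Shi [12]. In their experiments, the dynamic program of Gélinas and Soumis [8] runs out of memory as the windows grow. Their own branch-and-bound algorithm, which combines Lagrangian bounds with recursive elimination of partial sequences, is much less affected. They also suggest embedding the problem in a linear programming framework. We ask how far stronger bounds and deeper elimination can reduce the dependence on the windows.

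Each job $j\in\mathcal J=\{1,\ldots,n\}$ has an integer release date $r_j\ge0$, processing time $p_j>0$, and deadline $\bar d_j$, and a weight $w_j\ge0$. The problem is

$$\min\ \sum_j w_jC_j$$

$$(\mathbf{WCT})\quad\text{s.t.}\quad r_j+p_j\le C_j\le\bar d_j\qquad\forall j \tag{1}$$

$$C_i\le C_j-p_j\ \text{ or }\ C_j\le C_i-p_i\qquad\forall i\ne j. \tag{2}$$

Its optimal value is denoted by OPT. The *width* of an instance is the largest number of open intervals $(r_j,\bar d_j)$ with a common point. The *left-justified* schedule of a sequence starts each job as early as its release date and its predecessor allow. A sequence is feasible if this schedule is.

A polyhedron $Q\subseteq\mathbb R^n$ has *size* $s$ if it is described by $s$ linear inequalities, with any number of equations and auxiliary variables. It is a *relaxation* if it contains all left-justified feasible schedules. It may depend arbitrarily on the dates and processing times, but not on the weights. It is *exact* if $\min_{C\in Q}w\cdot C=\mathrm{OPT}$ for every $w\ge0$.

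Dynamic programs whose complexity is governed by the width are given by van Bevern *et al.* [15] and de Weerdt *et al.* [4] for related problems. Lower bounds on the size of formulations go back to Yannakakis [16] and Fiorini *et al.* [7]. Tiwary *et al.* [14] prove such bounds for makespan scheduling on parallel machines. Aboulker *et al.* [1] and Faenza *et al.* [6] prove bounds exponential in treewidth for other polytopes. Kwan *et al.* [9] construct low-dimensional polytopes whose formulations need almost as many inequalities as there are vertices. Chvátal [3] gives a lower bound for knapsack algorithms that combine bounding with dominance. We know of no earlier result that determines the dependence on the width for WCT.

Section II gives an exact relaxation of size $O(n^4\,2^\omega\min\{2^\omega,p_{\max}\})$ for width $\omega$. Section III constructs the hard instances and is the main contribution. Section IV proves the matching lower bound on exact relaxations. Section V extends it to forward branch-and-bound schemes with four specified pruning tests. Section VI discusses what remains open.

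## II. Upper Bound

The following argument is standard. It counts states of the kind used in [8] and [4], and converts the dynamic program into a flow formulation as in [11].

*Proposition 1:* If the width is at most $\omega$, the convex hull of the feasible schedules has size $O(n^4\,2^\omega\min\{2^\omega,p_{\max}\})$.

*Proof:* Let $\mathcal S$ consist of the sets $S$ such that
$$\{j:\bar d_j\le T\}\subseteq S\subseteq\{j:r_j<T\}$$
for some $T$. Every prefix of a feasible sequence forms such a set. The two bounding sets differ in at most $\omega$ jobs and change at most $2n$ times as $T$ grows. Hence $|\mathcal S|\le(2n+1)2^\omega$.

Write $p(S)=\sum_{j\in S}p_j$. Let $\mathcal I$ be the set of numbers $\tau-p(S)$, where $\tau$ is a release date or deadline and $S\in\mathcal S$. Then $|\mathcal I|\le2n\min\{|\mathcal S|,\,np_{\max}+1\}$.

Fix a feasible sequence $\pi$ with prefix sets $S_t$, and let $I_t=C_{\pi_t}-p(S_t)$ be the accumulated idle time. The feasible schedules with this sequence form the polytope
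$$I_1\le\cdots\le I_n,\qquad r_{\pi_t}-p(S_{t-1})\le I_t\le\bar d_{\pi_t}-p(S_t).$$
At a vertex, every maximal run of equal $I_t$ contains a variable at one of its bounds. Thus all $I_t$ lie in $\mathcal I$.

Form an acyclic network on $\mathcal S\times\mathcal I$. One arc from $(S,I)$ raises $I$ to the next element of $\mathcal I$. For $j\notin S$, another leads to $(S\cup\{j\},I)$ if that node exists and $C_j=I+p(S)+p_j$ satisfies (1). Paths from $(\emptyset,\min\mathcal I)$ to $(\mathcal J,\max\mathcal I)$ give feasible schedules, including all the vertices above. Completion times are linear in the arc flows. The unit flow polytope, which has at most $(n+1)|\mathcal S||\mathcal I|$ inequalities, therefore projects onto the convex hull. ■

To decide feasibility, one needs only the least idle time for each set $S$. The question is whether optimization can also avoid the factor $|\mathcal I|$.

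## III. Construction of the Instances

The set of waiting jobs can store about $\omega$ bits. We use one forced idle period to store up to $\omega$ more. Its length records some early choices, and a deadline near the end compares them with late choices. This closes the time axis into a cycle. A window sliding around a cycle sees every pair of items while holding only about half of them, a device used by Lincoln *et al.* [10] to reduce clique problems to cycle problems.

### A. Positions and Jobs

Fix integers $k$ and $h$ with $1\le h\le k/2$, and an even $\lambda\ge6$. Let $\mathcal A$ be the family of $\lambda/2$-element subsets of $\{1,\ldots,\lambda\}$, and put
$$N=|\mathcal A|,\qquad R=k-h+1,\qquad M=2^{h\lambda}.$$
There are *registers* $1,\ldots,k+h$, each of which will hold a member of $\mathcal A$. Registers $i<i'$ form a *near pair* if $i'-i<R$.

The instance is a list of *stages*, grouped into consecutive *phases* $1,\ldots,2h$. In phase $t$, registers $t,\ldots,t+R-1$ are *live*. Phase 1 begins with the *write stage*, and phase $2h$ ends with the *read stage*. For every near pair $i<i'$ and all $A,A'\in\mathcal A$, phase $\max\{1,i'-R+1\}$ contains a *test stage* $(i,A,i',A')$.

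The sequence positions are divided into intervals called *cells*. Each stage has a *control cell*, with three positions for a test stage and one otherwise. There is a *gap* before the first control cell, between consecutive ones, and after the last. A gap has one cell of $\lambda$ positions for each register live in an adjacent stage, in increasing order of register.

Each job $j$ receives a *range* $[a_j,b_j]$ of positions.

1. For each stage, each live register $i$, and each $c\in\{1,\ldots,\lambda\}$, there is a *carrier* $(i,c)$. Its range runs from the $c$th position of the cell of $i$ in the preceding gap to the $c$th position of the cell of $i$ in the following gap.
2. The first and last cells of each register have $\lambda/2$ *fillers* each. Their range is that cell.
3. The control cell of the write stage is the range of the *barrier*. We denote this position by $\beta$. The control cell of the read stage is the range of the *reader*.
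4. Each test stage has a *checkpoint*, whose range is the middle position of its control cell. It also has a *probe* and a *dummy*, whose range is the whole control cell.

A register live in $u$ stages has $u+1$ cells, $u\lambda$ carriers, and $\lambda$ fillers. Thus jobs and positions are equally many, and $n=O(k^3\lambda N^2)$.

The first cells of the registers occur in increasing order of register. The last cell of $i$ precedes the first cell of $i+R$. Consequently, carriers or fillers with intersecting ranges belong to one register or to a near pair.

### B. Processing Times and Dates

Each job has an *excess* $e_j$, which is zero except in the following cases.

- For $i\le h$, carrier $(i,c)$ of the write stage and carrier $(k+i,c)$ of the read stage have excess $2^{(i-1)\lambda+c-1}$.
- In test stage $(i,A,i',A')$, the carriers $(i,c)$ with $c\notin A$ and $(i',c)$ with $c\notin A'$ have excess $M$. The probe has excess $\lambda M$.

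Let $F=\sum_je_j$ and $P=100n^5F$. Set
$$p_j=P+e_j,\qquad r_j=(a_j-1)P,\qquad \bar d_j=b_jP+2F,$$
with three exceptions. The barrier has release date $(\beta-1)P+F$. A checkpoint in position $t$ and the reader in position $t$ have deadlines
$$tP+F+B+(M-1)+\lambda M\qquad\text{and}\qquad tP+F+B+(M-1), \tag{3}$$
respectively. Here $B$ is the total excess of the carriers and probes of all earlier test stages. Both deadlines are at most $tP+2F$, since $F$ includes the excess $M-1$ of the write stage and that of every probe.

### C. Feasible Sequences

Let $z_j$ denote the position of job $j$. Square brackets around a condition denote its indicator.

*Lemma 2:* (a) Every feasible schedule satisfies
$$a_j\le z_j\le b_j,\qquad 0\le C_j-Pz_j\le2F\qquad\forall j. \tag{4}$$
(b) If a sequence respects the ranges, its left-justified schedule is
$$C_j=Pz_j+F\,[z_j\ge\beta]+\sum_{j'}e_{j'}\bigl([z_{j'}\le z_j]-[z_{j'}<\beta\le z_j]\bigr). \tag{5}$$
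This schedule satisfies (4), and hence meets all deadlines except possibly (3).

(c) The width is at most $(R+2)\lambda$, and no window is longer than $(R+2)\lambda P$.

*Proof:* (a) Every job takes at least $P$, and all finish by $nP+2F$. Hence $Pz_j\le C_j\le Pz_j+2F$. Also $a_jP\le C_j\le b_jP+2F$. Since $2F<P$, the range condition follows.

(b) The first $t-1$ jobs finish no earlier than $(t-1)P$, so only the barrier can be delayed by its release date. Its predecessors finish by $(\beta-1)P+F$, so it starts exactly then. This gives (5).

(c) Between the two end cells of a carrier lie $R-1$ register cells and one control cell. Thus $b_j-a_j\le R\lambda+3$ for all jobs, which bounds the window lengths.

A time in $[(t-1)P,tP)$ lies in the window of $j$ only if $a_j\le t\le b_j+1$. Position $t$ lies in ranges of at most $R$ registers, and hence of at most $R\lambda+1$ carriers. At most one more carrier ends at $t-1$. At most $\lambda$ other jobs belong to the cells containing $t-1$ and $t$. The total is at most $(R+2)\lambda$. ■

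A carrier or probe is *early* if $z_j=a_j$ and *late* if $z_j=b_j$. For $X=(X_1,\ldots,X_{k+h})\in\mathcal A^{k+h}$, define
$$v=\sum_{i\le h}\sum_{c\in X_i}2^{(i-1)\lambda+c-1},\qquad v'=\sum_{i\le h}\sum_{c\in X_{k+i}}2^{(i-1)\lambda+c-1}.$$
Call $X$ *admissible* if $v'\le v$. Call it *consistent* if $v'=v$, that is, if $X_{k+i}=X_i$ for all $i\le h$. The probe of stage $(i,A,i',A')$ *matches* $X$ if $X_i=A$ and $X_{i'}=A'$.

*Lemma 3:* Suppose a sequence respects the ranges and every carrier is early or late. Then there is an $X\in\mathcal A^{k+h}$ such that, in every stage, carrier $(i,c)$ is early exactly when $c\in X_i$. The sequence is feasible if and only if $X$ is admissible and every early probe matches $X$.

*Proof:* The first cell of register $i$ contains $\lambda/2$ fillers and therefore $\lambda/2$ early carriers. These define $X_i$. The $c$th position of an intermediate cell holds exactly one of the two carriers that meet there. The second is thus early exactly when the first is.

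Apply (5) to the checkpoint of stage $(i,A,i',A')$. The late carriers of the write stage contribute $M-1-v$. Earlier test stages contribute $B$. The early carriers of the current stage contribute $M\Delta$, where $\Delta=|X_i\setminus A|+|X_{i'}\setminus A'|\le\lambda$. The checkpoint therefore completes at
$$tP+F+B+(M-1-v)+M\Delta+\lambda M\,[\text{the probe is early}]. \tag{6}$$
Since $0\le v<M$, it meets (3) exactly when the probe is late or $\Delta=0$. In the same way, the reader completes at $tP+F+B+(M-1-v)+v'$. It meets (3) exactly when $v'\le v$. ■

For admissible $X$, let $\pi^X$ be the following sequence. The carriers are placed as in Lemma 3, exactly the matching probes are early, and the fillers take the free positions of their cells in index order. Let $z^X$ be its position vector and $C^X$ its left-justified schedule, which is feasible. A sequence is *proper* if it equals some $\pi^X$ up to permutations of fillers within cells.

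### D. Weights

We first construct an affine function of the positions that recognizes proper sequences. Let $\varphi(t)=\sum_b|2t-2b-1|$, where $b$ runs over the last positions of the cells. This function is convex, is affine on each cell, and has a kink between any two cells. Let $\ell_j$ be the affine function that agrees with $\varphi$ at $a_j$ and $b_j$, taken constant if $a_j=b_j$. Its slope is at most $2n$ in absolute value. Define
$$H_1(z)=\sum_j\ell_j(z_j)-\sum_{t=1}^n\varphi(t).$$
For a sequence that respects the ranges, $H_1(z)=\sum_j(\ell_j(z_j)-\varphi(z_j))$. The term of a job other than a carrier is zero. The term of a carrier is zero if it is early or late. Otherwise it is a positive multiple of $1/(b_j-a_j)$, and so at least $1/n$.

For a probe $j$, let $\xi_j=(b_j-z_j)/2$. In a sequence that respects the ranges, this is the indicator that $j$ is early. Define
$$H_2(z)=(\text{number of near pairs})-\sum_{j\text{ probe}}\xi_j,\qquad H=H_2+n(n+1)H_1.$$
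Consider a feasible sequence. If $H_1>0$, then $H\ge1$ because $H_2\ge-n$. If $H_1=0$, Lemma 3 allows at most one early probe per near pair, so $H_2$ is a nonnegative integer. Hence
$$H=0\text{ on proper sequences},\qquad H\ge1\text{ on all other feasible sequences}. \tag{7}$$

We next pass from positions to completion times without error.

*Lemma 4:* There is an affine map $\Lambda$, depending only on the positions of the probes, such that $C^X=Pz^X+\Lambda(z^X)$ for all admissible $X$. Each row of its linear part $L$ has absolute sum at most $nF$, and $\|\Lambda(z)\|_\infty\le nF$ whenever $z$ respects the ranges.

*Proof:* We claim that, on the sequences $\pi^X$, each indicator in (5) depends only on the values of one near pair. The position of a carrier or filler depends only on its register. For $[z_{j'}\le z_j]$ there are three cases.

- If both jobs are carriers or fillers, then either their ranges are disjoint or their registers are equal or near.
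- If exactly one is a carrier or filler, it lies outside all control cells, and its position alone decides the order.
- If neither is, their order is fixed unless they share a test stage. In that case the pair of that stage decides it.

The side of the barrier on which a job lies is fixed unless the job is a carrier of the write stage. The registers of that stage are pairwise near. This proves the claim for the other two indicators.

A 0–1 function of a near pair equals the sum of $\xi_j$ over those probes of the pair at whose values it is 1. Substituting these sums into (5) defines $\Lambda$. The multipliers of the indicators in (5) have absolute sum $3F$, and there are at most $n/3$ probes. Both bounds follow. ■

*Lemma 5:* Let $f(X)$ be a sum of integer-valued functions, each depending on the values of one near pair. There are positive rational weights $w$, equal on the fillers of each cell, and constants $\mu>0$ and $\nu$ such that

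(a) $w\cdot C^X-\nu=\mu f(X)\le1$ for every admissible $X$;

(b) $|w\cdot C-\nu-4H(z)|\le2$ for every sequence and vector $C$ that satisfy (4).

*Proof:* For a probe $j$ of stage $(i,A,i',A')$, let $f_j$ be the value at $(A,A')$ of the summand belonging to $(i,i')$. Put $\mu=1/(1+\sum_j|f_j|)$ and
$$\Psi(z)=\mu\sum_{j\text{ probe}}f_j\xi_j+4H(z)+20n^3\Bigl(\sum_jz_j-\frac{n(n+1)}2\Bigr).$$
The last term vanishes on every sequence. The coefficient of any $z_j$ in the first two terms is at most $\frac52+8n^2(n+1)\le10n^3$ in absolute value. The gradient $\psi$ of $\Psi$ therefore has entries in $[10n^3,30n^3]$.

Since $P>nF$, the map $z\mapsto Pz+\Lambda(z)$ has an affine inverse $Z$. Define $w$ and $\nu$ by
$$w\cdot C-\nu=\Psi(Z(C)).$$
Lemma 4 gives $Z(C^X)=z^X$, which proves (a). Under (4),
$$\|Z(C)-z\|_\infty\le\frac{\|C-Pz-\Lambda(z)\|_\infty}{P-nF}\le\frac{2}{99n^4}.$$
As $\|\psi\|_1\le30n^4$, we get $|\Psi(Z(C))-\Psi(z)|\le1$. Also $|\Psi(z)-4H(z)|\le1$. This proves (b).

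Finally, $Pw+L^{\mathsf T}w=\psi$, and
$$\|L^{\mathsf T}w\|_1\le nF\|w\|_1\le\frac{nF\|\psi\|_1}{P-nF}<1.$$
Hence $w>0$. If $j$ is a filler, column $j$ of $L$ is zero. Then $w_j=\psi_j/P$, which depends only on the cell of $j$. ■

By (7) and Lemma 5, a feasible schedule with an improper sequence costs at least $\nu+2$, which is more than any $C^X$. The fillers of a cell are identical jobs. It follows that
$$\mathrm{OPT}=\nu+\mu\min\{f(X):X\text{ admissible}\}. \tag{8}$$

## IV. Lower Bound on Linear Relaxations

### A. Objective Functions

A vector $x\in\mathcal A^k$ extends uniquely to a consistent $X$, and we write $\pi^x$ and $C^x$ accordingly. We identify $x$ with the $k$-element set $\{(i,x_i):i\le k\}$.

Let $g\subseteq\{1,\ldots,k\}\times\mathcal A$. Put $\gamma_i=[(i,X_i)\in g]$ for $i\le k$, and $\gamma_{k+i}=[(i,X_{k+i})\in g]$ for $i\le h$. For $i<i'\le k$, let $\gamma_{ii'}=\gamma_i\gamma_{i'}$ if the pair is near. Otherwise $i<h$ and $k+i-i'<h<R$, so $(i',k+i)$ is a near pair, and we let $\gamma_{ii'}=\gamma_{i'}\gamma_{k+i}$. Define
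$$f_g(X)=1-\sum_{i\le k}\gamma_i+2\sum_{i<i'\le k}\gamma_{ii'}+2k^2(v-v').$$
This function has the form required by Lemma 5. For admissible $X$,
$$f_g(X)=(|g\cap x|-1)^2\le k^2\ \text{ if $X$ is consistent},\qquad f_g(X)>k^2\ \text{ otherwise}. \tag{9}$$
Let $w^g,\mu_g,\nu_g$ be given by Lemma 5, and let $\mathrm{OPT}_g$ be the optimal value for these weights. By (8) and (9), $\mathrm{OPT}_g\ge\nu_g$.

### B. A Covering Argument

The next lemma combines known techniques. These are the factorization argument of [16], the matrix $(|g\cap x|-1)^2$ of [7], and the use of sunflowers against random sets, as in Razborov [13]. A covering bound of similar strength for a different matrix appears in [9].

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the core. Its *petals* are its members with the core removed. By the Erdős–Rado lemma [5], any family of more than $k!(\rho-1)^k$ sets of size $k$ contains a sunflower with $\rho$ members.

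Let $g$ be random, containing each element independently with probability $1/k$. Then $\Pr(g\cap x=\emptyset)\ge1/4$ for every $x$. Put $D=(3k^3\lambda)^k$.

*Lemma 6:* Let $\mathcal X\subseteq\mathcal A^k$ be nonempty, and let $Q$ be a polyhedron of size $s$ that contains $C^x$ for all $x\in\mathcal X$. Let $G$ be the set of those $g$ for which $w^g\cdot C\ge\mathrm{OPT}_g$ throughout $Q$. Then
$$\sum_{x\in\mathcal X}\Pr(g\in G,\ g\cap x=\emptyset)\le(s+1)D.$$

*Proof:* For $g\in G$, the function $(w^g\cdot C-\nu_g)/\mu_g$ is nonnegative on $Q$. By linear programming duality, on the solutions of the describing system it equals a nonnegative constant plus a nonnegative combination of the $s$ slacks. Fix auxiliary variables for each $C^x$. By (9),
$$(|g\cap x|-1)^2=\sum_{t=0}^s u_t(g)\,y_t(x)\qquad(g\in G,\ x\in\mathcal X),$$
with all factors nonnegative. Let $G_t$ and $\mathcal X_t$ be the supports of $u_t$ and $y_t$. Every disjoint pair in $G\times\mathcal X$ lies in some $G_t\times\mathcal X_t$. No pair with $|g\cap x|=1$ lies in any of them.

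Put $\rho=3k^2\lambda$. Call $x\in\mathcal X_t$ *heavy* if $\Pr(g\in G_t,\ g\cap x=\emptyset)>e^{-k\lambda}$. Suppose that $\rho$ heavy sets form a sunflower, and let $x$ be one of them. If $g\in G_t$ misses $x$, it misses the core, so it meets no petal in exactly one element.

The petals are disjoint and nonempty. Each is met in exactly one element with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. The event in question thus has probability at most $(1-\frac1{3k})^\rho\le e^{-k\lambda}$, a contradiction.

Hence at most $k!(\rho-1)^k$ sets in $\mathcal X_t$ are heavy. The others contribute at most $N^ke^{-k\lambda}\le1$ in total. Each $t$ therefore contributes at most $(k\rho)^k=D$. ■

### C. The Bound

*Theorem 7:* Fix $\alpha\in(0,1]$ and $\varepsilon>0$. For infinitely many $\omega$, there is a feasible set of $n=\omega^{O(1)}$ jobs, the exponent depending on $\varepsilon$, such that

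1. the width is at most $\omega$, and $\bar d_j-r_j\le\omega\,p_{\min}$ for every $j$;
2. all dates and processing times are integers no larger than $2^{\alpha\omega}$, and $p_{\max}\le(1+\varepsilon)p_{\min}$;
3. every exact relaxation has size at least $2^{(1+\alpha-\varepsilon)\omega}$.

*Proof:* Assume $\varepsilon<1$, let $\delta=\varepsilon/5$, and let $k\to\infty$. Use the construction with
$$\lambda=2\Bigl\lceil\frac{\log_2k}{\delta}\Bigr\rceil,\qquad h=\Bigl\lfloor\frac{\alpha k}{1+\alpha}-\sqrt k\Bigr\rfloor,\qquad\omega=(R+2)\lambda.$$
Then $n=k^{O(1/\delta)}$ and $k\lambda\le(1+\alpha)\omega\le(1+o(1))k\lambda$. Property 1 is Lemma 2(c).

Since $F\le n\lambda M$, all dates are at most
$$(n+1)P=k^{O(1/\delta)}2^{h\lambda}\le k^{O(1/\delta)}2^{\alpha\omega-\lambda\sqrt k}.$$
Moreover $P\le p_j\le P+F$. Property 2 follows for large $k$.

For an exact relaxation of size $s$, apply Lemma 6 with $\mathcal X=\mathcal A^k$. Every $g$ belongs to $G$, so $s+1\ge N^k/(4D)$. We have $N\ge2^\lambda/(\lambda+1)$, and $D\le2^{2\delta k\lambda}$ for large $k$. Therefore
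$$\frac{N^{k-1}}{64nD}\ge2^{(1-2\delta-o(1))k\lambda}\ge2^{(1+\alpha-\varepsilon)\omega} \tag{10}$$
for large $k$. This implies property 3. ■

Proposition 1 gives size $2^{(1+\alpha+o(1))\omega}$ for these instances. Both of its exponential factors are thus necessary. With $\alpha=1$, no size bound of the form $c^\omega n^{O(1)}$ holds for any $c<4$.

## V. Lower Bound on Branch-and-Bound

### A. Forward Schemes

The nodes of a *forward scheme of size $s$* are partial sequences $\sigma$, and its root is the empty sequence. Each $\sigma$ is assigned a polyhedron $Q_\sigma$ of size at most $s$ that contains the left-justified feasible schedules beginning with $\sigma$. This assignment does not depend on the weights. The scheme is told OPT in advance.

A node generates one child for each unscheduled job unless it is discarded. It may be discarded only by one of the following tests.

- **(T1)** No feasible sequence begins with $\sigma$.
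- **(T2)** Another feasible ordering of the jobs of $\sigma$ finishes by time $T$, and is either cheaper, or equally cheap and lexicographically earlier. Here $T$ is the larger of the completion time of $\sigma$ and the least release date of an unscheduled job.
- **(T3)** For some multipliers $\kappa\ge0$, we have $w\cdot C+\kappa\cdot(C-\bar d)\ge\mathrm{OPT}$ for all schedules that begin with $\sigma$ and satisfy (2) and the release dates. The dates may first be tightened in any way that preserves all feasible schedules.
- **(T4)** We have $w\cdot C\ge\mathrm{OPT}$ throughout $Q_\sigma$.

Test (T1) subsumes the feasibility checks of Pan and Shi [12]. Test (T2) subsumes their elimination by recursion at every retrospect depth. Test (T3) subsumes their bounds LBPS and LBPS′, which add to this Lagrangian only terms that are nonpositive when (2) and the release dates hold. Other dominance rules, such as their Theorems 9 and 10, are not part of the model.

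### B. Surviving Nodes

Fix $q$ with $0\le q<k$. Let $\sigma^x$ be the prefix of $\pi^x$ that ends just before the first cell of register $q+1$. It depends only on $x_1,\ldots,x_q$, and it determines them.

*Lemma 8:* Under the weights $w^g$, test (T2) discards no prefix of $\sigma^x$.

*Proof:* Suppose that another ordering of such a prefix is feasible, finishes by $T$, and costs no more. Substitute it into $C^x$, leaving the other jobs in place. These start no earlier than $T$, so the result is feasible and costs at most $w^g\cdot C^x$. By (7), Lemma 5, and (9), its sequence is proper and belongs to a consistent $\tilde X$.

Each of the registers $h+1,\ldots,k+h$ has a cell after $\sigma^x$. Indeed, those up to $k$ are live together with $k$ in phase $h$, and the others start later. One cell of a proper sequence determines the value of its register. Thus $\tilde X$ agrees with the extension of $x$ on these registers, and by consistency on all registers.

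The new sequence therefore differs from $\pi^x$ only by permutations of identical fillers. The new ordering is neither cheaper nor lexicographically earlier. ■

*Lemma 9:* Under the weights $w^g$, test (T3) discards no prefix of $\sigma^x$.

*Proof:* Write $C=C^x$. Choose a test stage of the pair $(k-1,k)$ with $\Delta=1$ in (6). Its control cell follows $\sigma^x$. Exchange its probe and dummy in $\pi^x$, and let $C'$ be the left-justified schedule of the result. The new sequence has $H=-1$. By Lemma 5, the midpoint $\bar C=(C+C')/2$ satisfies
$$w^g\cdot\bar C\le\nu_g+\tfrac12(1-2)<\mathrm{OPT}_g.$$

The schedules $C$ and $C'$ agree outside this cell. Let $C''=C^{x''}$, where $x''$ is chosen so that the probe matches. Put $t_0=tP+F+B$ as in (6). The checkpoint completes in $C$, $C'$, and $C''$ at
$$t_0+u,\qquad t_0+u+\lambda M,\qquad t_0+u''+\lambda M,$$
respectively, where $0\le u''<M\le u<2M$.

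The three jobs of the cell have the same order in $C'$ and $C''$, so $C'\ge\min\{C,C''\}$ componentwise. In $\bar C$, the probe is no later than in $C$. The checkpoint and dummy both have coordinate $t_0+u+\lambda M/2\le t_0+\lambda M$. Hence $\bar C\le\max\{C,C''\}$.

Since $C$ and $C''$ are feasible, $C'$ meets the release dates and $\bar C$ meets the deadlines, even after tightening. For any $\kappa\ge0$, the average Lagrangian value of $C$ and $C'$ is then at most $w^g\cdot\bar C<\mathrm{OPT}_g$. ■

*Theorem 10:* For the jobs of Theorem 7 and every forward scheme of size $s$, there are positive weights under which the scheme generates at least $2^{(1+\alpha-\varepsilon)\omega}/(s+1)$ nodes.

*Proof:* Let $m\ge1$ be the least integer with $N^m\ge8n(s+1)D$. If $m>k$, then (10) shows that the claimed bound is below 1. Otherwise, put $q=k-m$. Choose $g$ as in Section IV-B and, independently, $x$ uniformly from $\mathcal A^k$.

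Fix $x_1,\ldots,x_q$ and a prefix $\sigma$ of $\sigma^x$. The polyhedron $Q_\sigma$ contains $C^x$ for all $N^m$ choices of the remaining coordinates. By Lemma 6, the probability that $g\cap x=\emptyset$ and (T4) applies to $\sigma$ is at most $(s+1)D/N^m\le1/(8n)$.

There are at most $n$ such prefixes. With probability at least $\frac14-\frac18=\frac18$, test (T4) therefore applies to none of them. Test (T1) does not apply because $\pi^x$ is feasible. Lemmas 8 and 9 exclude (T2) and (T3). In this event the node $\sigma^x$ is generated.

For some fixed $g$, at least one eighth of the $N^q$ distinct nodes $\sigma^x$ are thus generated. By the choice of $m$,
$$\frac{N^{k-m}}8\ge\frac{N^{k-1}}{64nD(s+1)}.$$
The result follows from (10). ■

For $\alpha=1$ and relaxations of polynomial size, this gives $4^{(1-\varepsilon)\omega}$ nodes for large $\omega$.

Both ends of the tradeoff are attained up to the $\varepsilon$ in the exponent. With the relaxation of Proposition 1, the root alone suffices. With only (T1) and (T2), at most one node survives for each set of jobs and each completion time, so at most $|\mathcal S||\mathcal I|$ nodes survive.

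## VI. Discussion and Future Research

We have determined the exponential growth rate of exact linear relaxations of WCT in terms of the width and the largest processing time. The same rate governs the product of tree size and relaxation size in forward schemes. The second exponential factor comes from idle time. If no left-justified feasible schedule idles, the network of Section II with $\mathcal I=\{0\}$ is exact and has size $O(n^22^\omega)$. In our instances such schedules idle at most once, and this is enough to square the exponential term.

The results do not bound the running time of arbitrary algorithms. Lemma 5 can encode minimum-weight clique problems, but the hypothesis that these need brute-force time has been refuted [2]. Whether some algorithm solves WCT in time $c^\omega$ times a polynomial, with $c<4$, remains open.

Our proofs also do not cover semidefinite relaxations, cutting planes selected according to the weights, or other branching rules. Finally, the relative optimality gaps in our instances are very small. It would be useful to know how large a relaxation must be, as a function of the width, to guarantee a fixed relative error.
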